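# One Abstraction for All Multi-Phase Reach-Avoid Missions: Generic Completeness and the Limits of Approximate Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic Optimal Control solves a reach-avoid problem with several phases by reusing one finite abstraction of the plant. We ask whether this abstraction has to be refined as the missions get longer. We consider discrete-time or sampled Lipschitz plants with additive disturbances of size $\delta$ in every coordinate and a continuous positive running cost. A mission is any finite sequence drawn from finitely many disjoint targets in a fixed bounded safe set. Fix an initial state off the boundaries of these sets. We prove that, for all $\delta$ outside a closed countable set, every sufficiently fine abstraction solves *all* feasible missions, each within a common constant factor of its optimal cost. With two targets and for all but countably many $\delta$, the factor tends to $1$ under refinement. With three targets it need not. For every $C$ we construct a discrete-time plant on which, for every $\delta\in[0,1[$, every abstraction misses the minimum time by a factor of at least $C$ on some mission.

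## I. Introduction

Autonomous vehicles are built once and then sent on many different missions. Abstraction-based controller synthesis [2], [3] suits this way of operating, since the finite model of the plant can be kept when the task changes. Symbolic Optimal Control [4] adds guaranteed bounds on the worst-case cost.

Weber and Knoll [1] showed that visiting two targets in succession at minimum cost reduces to two reach-avoid problems, with the value function of the second serving as terminal cost of the first. They solve both on the same abstraction. In an aircraft example they reuse an abstraction with about $1.4\cdot10^8$ cells for four phases. Longer tours are treated in [5], [6], and related decompositions for Hamilton-Jacobi reachability are given in [7], [8].

In this work we ask whether *one abstraction is good for all missions*. To be concrete, consider a delivery vehicle that serves the same three areas in a different sequence every day, with no bound on the number of stops. Each phase passes its discretization error to the preceding one. Should the operator expect that every grid will eventually reject a feasible sequence, or overestimate its cost badly?

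Two kinds of earlier results come close. Reissig and Rungger [4] prove convergence under refinement for one fixed optimal control problem, so the required precision depends on the problem. Liu [9], [10] constructs an abstraction that lies between the plant with disturbance level $\delta$ and the plant with a larger level $\delta'$. It serves all specifications at once, but only those that are still feasible at $\delta'$. Each mission has a critical level at which it becomes infeasible. These results leave open that the critical levels of the infinitely many missions are dense, in which case the gap between $\delta$ and $\delta'$ would always matter.

We prove the following under the assumptions of Section II-C, for an initial state off the boundaries of the targets and of the safe set.

- Outside a closed countable set of levels, the gap can be removed. Every sufficiently fine abstraction solves exactly the feasible missions, within a constant factor of the optimum (Theorem III.5). At these levels a terminating procedure finds and certifies an abstraction that solves all feasible missions (Theorem III.8).
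- For all but countably many levels, the factor tends to $1$ on the missions that follow a given periodic tour. With two targets this covers all missions (Theorem III.7).
- With three targets, there are discrete-time plants on which the factor stays above any prescribed constant for a whole interval of levels. On the same plants, the first result fails if the obstacles may depend on the phase, as they may in [7] (Theorem IV.1).

We also bound, uniformly over all missions, the measure of the initial states that an abstraction loses (Theorem III.6).

The positive results combine a quantitative form of Liu's comparison with Higman's lemma [11], a standard tool in the verification of lossy channel systems [12], and with a theorem of Kohlberg [13]. The counterexample uses nested words that match each other badly, an idea of Feldman [14]. We build them from graphs of polynomials, as in the designs of Nisan and Wigderson [15].

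Section II introduces the setting. Section III contains the positive results and Section IV the counterexamples. Section V concludes.

## II. Preliminaries

### A. Basic notation

We write $[a;b]=[a,b]\cap\mathbb Z$, and similarly for half-open intervals. Distances refer to the maximum norm $|\cdot|$, whose closed unit ball is $B$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.

The length of a word $w$ is $|w|$. We write $v\sqsubseteq w$ if $v$ arises from $w$ by deleting letters. A *factor* is a contiguous part of a word. Higman's lemma [11] states that every infinite sequence $w^1,w^2,\dots$ of words over a finite alphabet has indices $k<l$ with $w^k\sqsubseteq w^l$.

### B. System, controller and value function

We use the framework of [1], [4]. A *system* $(X,U,F)$ evolves by $x(t+1)\in F(x(t),u(t))$, where $F$ has non-empty values. A *controller* maps each finite history to an input and to a decision whether to stop. If it first stops at time $T$, the cost is

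$$\sum_{t=0}^{T-1}g(x(t),x(t+1),u(t))+G(x|_{[0;T]}),$$

where $g$ is the running cost and $G$ the trajectory cost. Never stopping costs $\infty$. The *performance* of a controller at $p$ is the supremum of the cost over the closed-loop trajectories starting at $p$. The *value function* is the infimum of the performance over all controllers.

In the *reach-avoid problem* associated with a set $A$ and a function $G_0$, the trajectory cost is $G_0(x(T))$ if $x(T)\in A$, and $\infty$ otherwise.

### C. Plants with a disturbance level

We consider systems $S_\delta=(\mathbb R^n,U,F_\delta)$, $\delta\ge0$, where $U$ is a non-empty compact subset of a Euclidean space. The following is assumed throughout.

**(A1)** For $\delta<\delta'$ there is $\eta=\eta(\delta,\delta')>0$ such that $F_\delta(x',u')+\eta B\subseteq F_{\delta'}(x,u)$ whenever $|x-x'|\le\eta$ and $|u-u'|\le\eta$.

**(A2)** The targets $A_1,\dots,A_M$ are non-empty, pairwise disjoint subsets of a bounded safe set $X_0$.

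**(A3)** The running cost is $g(x,y,u)=g_0(x,y,u)$ if $x\in X_0$ and $\infty$ otherwise, where $g_0$ is continuous and positive.

Let $g_{\min}>0$ be the minimum and $\omega$ a modulus of continuity of $g_0$ on $\overline{X_0}\times\overline{X_0}\times U$. Let $D$ be the union of the boundaries of $X_0,A_1,\dots,A_M$. This set is compact.

Suppose that $f$ has Lipschitz constant $L_f$ and $W\ne\emptyset$. Then (A1) holds for $F_\delta=f+W+\delta B$, with $\eta=(\delta'-\delta)/(L_f+1)$. It also holds for the plants of [1] with an added disturbance, that is, for

$$\dot\xi\in f(\xi,u)+W+\delta B$$

sampled with period $\tau$, with $\eta=(\delta'-\delta)/(L_f+2/\tau)$. Indeed, let $\xi$ be a solution at level $\delta$ from $x'$ with input $u'$, and let $e\in\eta B$. Then $\xi(t)+(1-t/\tau)(x-x')+(t/\tau)e$ is a solution at level $\delta'$ from $x$ with input $u$, and it ends at $\xi(\tau)+e$.

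### D. Abstractions

**II.1 Definition.** An *abstraction* of $S_\delta$ is a system $(X',U',F')$ with a running cost $g'$ such that

- $X'$ is a finite cover of $\mathbb R^n$ by non-empty *cells*, and $U'\subseteq U$ is finite;
- $\Omega'\in F'(\Omega,u)$ whenever $\Omega'$ meets $F_\delta(\Omega,u)$;
- $g'(\Omega,\Omega',u)\ge g(x,y,u)$ for all $x\in\Omega$ and $y\in\Omega'$.

Its targets are $A_i'=\{\Omega\in X'\mid\Omega\subseteq A_i\}$. It has *precision* $h>0$ if, in addition,

- every cell that meets $X_0$ has diameter at most $h$, and $U\subseteq U'+hB$;
- for $\Omega\subseteq X_0$, every cell in $F'(\Omega,u)$ meets $F_\delta(\Omega,u)+hB$;
- for $\Omega,\Omega'\subseteq X_0$, we have $g'(\Omega,\Omega',u)\le h+\sup g_0(\Omega\times\Omega'\times\{u\})$.

The first group of conditions is the one used in [1]. Any $X'$ and $U'$ that satisfy the first precision condition yield an abstraction of precision $h$, by taking the smallest admissible $F'$ and $g'$.

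## III. One abstraction for all missions

Section III-A defines missions, Section III-B contains the main results, and Section III-C shows how to find a suitable abstraction.

### A. Problem definition

**III.1 Definition.** A *mission* is a non-empty word $w=w_1\cdots w_N$ over $[1;M]$ in which neighbouring letters differ. Its trajectory cost is $0$ if there are times $t_1<\dots<t_N=T$ with $x(t_i)\in A_{w_i}$ for all $i$, and $\infty$ otherwise. The value function on $S_\delta$ is denoted by $V^\delta_w$, and that on an abstraction by $V'_w$. The bound that the abstraction certifies at $p$ is

$$\hat V_w(p)=\max\{V'_w(\Omega)\mid p\in\Omega\in X'\}.$$

For $N=2$ this is the problem of [1] with zero terminal cost. Along a trajectory, $A_{w_1}$ is *due* first, and $A_{w_{i+1}}$ becomes due once the due target $A_{w_i}$ is visited. The mission is *completed* when the last due target is visited. Nothing is lost by stopping at that moment.

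Under a controller of finite performance, all states up to completion lie in $X_0$. On an abstraction, all cells up to completion are subsets of $X_0$. A trajectory that completes $w$ has completed every mission $v\sqsubseteq w$. Together with (A1), this gives

$$V^\delta_v\le V^{\delta'}_w\quad\text{and}\quad V'_v\le V'_w\qquad\text{if }v\sqsubseteq w\text{ and }\delta\le\delta'.\tag{1}$$

An abstraction of $S_\delta$ is *complete at $p$* if $\hat V_w(p)<\infty$ for every mission $w$ with $V_w^\delta(p)<\infty$.

### B. Completeness and approximate optimality

We start with three auxiliary results. The first is the recursion of [1] for any number of phases. On a given abstraction, let $R_aG$ be the value function of the reach-avoid problem associated with $A'_a$ and $G$.

**III.2 Proposition.** *We have $V'_w=R_{w_1}\cdots R_{w_N}0$, and this value is attained by a chain of $N$ memoryless controllers. Each $R_a$ is given by a finite formula built from minima, maxima and additions of constants. There is a constant $c$, depending only on the abstraction, such that $V'_w(\Omega)\le c|w|$ whenever $V'_w(\Omega)$ is finite.*

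The second is a version with costs of the comparison in [9]. Put $\kappa(h)=(h+\omega(h))/g_{\min}$, so that $\kappa(h)\to0$ as $h\to0$.

**III.3 Proposition.** *Consider an abstraction of $S_\delta$, a mission $w$ and $p\in\Omega\in X'$.*

*(i) $V^\delta_w(p)\le V'_w(\Omega)$.*

*(ii) If the abstraction has precision $h$, where $2h\le\eta(\delta,\delta')$ for some $\delta'>\delta$ and $h<\operatorname{dist}(p,D)$, then $V'_w(\Omega)\le(1+\kappa(h))V^{\delta'}_w(p)$.*

The third controls the critical levels.

**III.4 Lemma.** *Let $\mathcal L_\delta$, $\delta\ge0$, be sets of missions such that $w\in\mathcal L_{\delta'}$ implies $v\in\mathcal L_\delta$ for all missions $v\sqsubseteq w$ and all $\delta\le\delta'$. Let $E$ consist of $0$ and of all $\delta>0$ near which $\delta\mapsto\mathcal L_\delta$ is not constant. Then $E$ is closed and countable.*

We can now state the main results.

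**III.5 Theorem.** *Let $p\notin D$. There is a closed countable set $E_p\subseteq[0,\infty[$ with the following property. For every level $\delta\notin E_p$ there are $h>0$ and $C<\infty$ such that every abstraction of $S_\delta$ of precision $h$ satisfies*

$$V^\delta_w(p)\le\hat V_w(p)\le C\,V^\delta_w(p)\qquad\text{for all missions }w.$$

*In particular, each of these abstractions is complete at $p$.*

**III.6 Theorem.** *Let $\nu$ be a finite Borel measure on $\mathbb R^n$ with $\nu(D)=0$. For all $\delta$ outside a countable set and every $\varepsilon>0$ there is $h>0$ with the following property. For every abstraction of $S_\delta$ of precision $h$ and every mission $w$, the set*

$$\{p\mid V_w^\delta(p)<\infty=\hat V_w(p)\}$$

*has outer $\nu$-measure at most $\varepsilon$.*

A *tour* is a mission whose first and last letters differ.

**III.7 Theorem.** *Let $p\notin D$. For all $\delta$ outside a countable set, every tour $z$ and every $\varepsilon>0$ there is $h>0$ such that every abstraction of $S_\delta$ of precision $h$ satisfies*

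$$\hat V_w(p)\le(1+\varepsilon)V_w^\delta(p)$$

*for all non-empty prefixes $w$ of $zzz\cdots$. If $M=2$, then $h$ can be chosen so that this holds for all missions.*

*Proof of Proposition III.2.* Let $G_a$ equal $G$ on $A'_a$ and $\infty$ elsewhere. By [4, Th. IV.1], $R_aG$ is a fixed point of the operator

$$(PY)(\Omega)=\min\Big\{G_a(\Omega),\ \min_{u\in U'}\max_{\Omega'\in F'(\Omega,u)}\big(g'(\Omega,\Omega',u)+Y(\Omega')\big)\Big\}.$$

Choose a minimizing decision in every cell where $R_aG$ is finite. Since $g'>0$, the function $R_aG$ strictly decreases along the resulting closed loop. This memoryless controller therefore stops in fewer than $|X'|$ steps, and it is optimal. Hence $R_aG=P^{|X'|}G_a$, which is the required formula.

Let $aw$ be a mission. Concatenating optimal controllers gives $V'_{aw}\le R_aV'_w$. Conversely, consider any controller for $aw$ at its first visit to a cell $\Omega\in A_a'$. From there it must complete $w$, at a worst-case cost of at least $V'_w(\Omega)$. Thus $V'_{aw}\ge R_aV'_w$, and the recursion follows by induction. For $c$ we may take $|X'|$ times the largest finite value of $g'$. ∎

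*Proof of Proposition III.3.* (i) Assign to every state a cell containing it, and assign $\Omega$ to $p$. Feed these cells to an abstract controller and apply its inputs to $S_\delta$. The cells form an abstract closed-loop trajectory whose cost is at least that of the concrete one.

(ii) Let $\mu$ be a controller for $S_{\delta'}$ of finite performance at $p$. Then $p\in X_0$, so $\Omega\subseteq p+hB$. This ball is connected and misses $D$. Hence $\Omega\subseteq X_0$, and $\Omega\subseteq A_i$ holds if and only if $p\in A_i$.

We define an abstract controller that keeps in memory a closed-loop trajectory $x$ of $\mu$ and $S_{\delta'}$ with $x(0)=p$. It maintains that $x(t)\in\Omega(t)\subseteq X_0$ and that $x$ and the abstract trajectory have made the same progress in $w$. This holds for $t=0$.

Suppose that $w$ is not completed at time $t$. Then $\mu$ does not stop and supplies an input $u$. Apply $u'\in U'$ with $|u-u'|\le h$, and let $\Omega(t+1)\in F'(\Omega(t),u')$ be the next cell. It contains a point $y\in F_\delta(x',u')+hB$ with $x'\in\Omega(t)$. By (A1) and the finite performance of $\mu$,

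$$y+hB\subseteq F_{\delta'}(x(t),u)\subseteq X_0.$$

So $\Omega(t+1)$ meets $X_0$, has diameter at most $h$, and is contained in $F_{\delta'}(x(t),u)$. Choose $x(t+1)\in\Omega(t+1)$, outside the due target if possible. Then $x(t+1)$ lies in the due target exactly if $\Omega(t+1)$ is contained in it, and the invariant is preserved. Moreover,

$$g'(\Omega(t),\Omega(t+1),u')\le g_0(x(t),x(t+1),u)+\omega(h)+h\le(1+\kappa(h))\,g_0(x(t),x(t+1),u).$$

Both trajectories complete $w$ at the same finite time, and the abstract controller stops then. Summing over $t$ and taking the infimum over $\mu$ proves (ii). ∎

*Proof of Lemma III.4.* The set $E$ is closed by its definition. We claim that for every $\delta>0$ the family is constant on some interval $]\delta-\gamma,\delta[$.

Otherwise there are $\delta_1<\delta_2<\dots<\delta$ and missions $w^k\in\mathcal L_{\delta_k}\setminus\mathcal L_{\delta_{k+1}}$. Higman's lemma gives $k<l$ with $w^k\sqsubseteq w^l$. Since $w^l\in\mathcal L_{\delta_l}$ and $\delta_{k+1}\le\delta_l$, we obtain $w^k\in\mathcal L_{\delta_{k+1}}$, a contradiction.

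The intervals in the claim contain no point of $E$. Those that belong to different points of $E$ are therefore disjoint, and $E$ is countable. ∎

*Proof of Theorem III.5.* By (1), Lemma III.4 applies to

$$\mathcal L_\delta=\{w\mid V^\delta_w(p)<\infty\}.\tag{2}$$

Let $E_p$ be the resulting set. For $\delta\notin E_p$, choose $\delta<\delta_1<\delta_2$ with $\mathcal L_{\delta_2}=\mathcal L_\delta$. Fix one abstraction of $S_{\delta_1}$ to which Proposition III.3(ii) applies with $\delta'=\delta_2$. It solves all of $\mathcal L_\delta$ from $p$. Propositions III.2 and III.3(i) thus give a constant $c$ with

$$V^{\delta}_w(p)\le V^{\delta_1}_w(p)\le c|w|\qquad\text{for all }w\in\mathcal L_\delta.\tag{3}$$

If $h$ is small enough, every abstraction of $S_\delta$ of precision $h$ satisfies $\hat V_w(p)\le2V_w^{\delta_1}(p)$ for all $w$.

If $w$ is a single letter whose target contains $p$, all these values vanish. Otherwise, completing $w$ takes at least $|w|/2$ steps, so $V_w^\delta(p)\ge g_{\min}|w|/2$. Hence $C=\max\{1,4c/g_{\min}\}$ has the required property. The first inequality of the theorem is Proposition III.3(i). ∎

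*Proof of Theorem III.6.* Let $Z_w^\delta$ be the set on which $V_w^\delta$ is finite. We first show that

$$Z_w^\delta\setminus D\subseteq\operatorname{int}Z_w^{\delta_-}\qquad\text{for }\delta_-<\delta.\tag{4}$$

Given $p$ in the left-hand side, take a sufficiently fine abstraction of $S_{\delta_-}$ in which some cell $\Omega$ is a neighbourhood of $p$. Proposition III.3(ii) gives $V'_w(\Omega)<\infty$, and part (i) gives $\Omega\subseteq Z_w^{\delta_-}$.

Put $\psi(w,\delta)=\nu(\operatorname{int}Z_w^\delta)$. For each rational $r$, Lemma III.4 applies to the sets $\{w\mid\psi(w,\delta)>r\}$. Let $\delta$ lie outside the union of the resulting exceptional sets.

Choose a rational $\gamma\in\,]0,\varepsilon/2]$. The interval $[0,\nu(\mathbb R^n)]$ contains finitely many multiples $r$ of $\gamma$. So there are $\delta_-<\delta<\delta_+$ such that, for each of these $r$, the sets at $\delta_-$ and $\delta_+$ coincide. It follows that

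$$\psi(w,\delta_-)-\psi(w,\delta_+)\le\gamma\qquad\text{for all }w.$$

Choose $h$ with $2h\le\eta(\delta,\delta_+)$ and $\nu(D+hB)\le\varepsilon/2$. By (4) and Proposition III.3(ii), the set in the theorem is contained in

$$(D+hB)\cup\big(\operatorname{int}Z_w^{\delta_-}\setminus\operatorname{int}Z_w^{\delta_+}\big),$$

which has measure at most $\varepsilon$. ∎

*Proof of Theorem III.7.* Let $w(N)$ be the prefix of length $N$ of $zzz\cdots$.

*Step 1: on any abstraction, $\hat V_{w(N)}(p)/N$ has a limit in $[0,\infty]$.* Put $\Phi=R_{z_1}\cdots R_{z_{|z|}}$, so that $V'_{z^k}=\Phi^k0$. By (1), the set of cells on which $\Phi^k0$ is finite decreases with $k$. It is therefore eventually equal to a fixed set $Z$.

In the formula for $\Phi$, substitute $\infty$ for the entries outside $Z$. This yields a piecewise affine self-map of $\mathbb R^Z$ that is nonexpansive in the maximum norm. Kohlberg's theorem [13] states that every piecewise affine nonexpansive self-map $\Phi$ of a finite-dimensional normed space has vectors $a,b$ with $\Phi(a+tb)=a+(t+1)b$ for all $t\ge0$. By nonexpansiveness, $\Phi^k0/k\to b$ on $Z$. Outside $Z$ the limit is $\infty$. Lengths between multiples of $|z|$ are covered by (1), and $\hat V$ is a maximum over finitely many cells.

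*Step 2: the exceptional set.* Put $v_N(\delta)=V^\delta_{w(N)}(p)$. Let $\gamma^-(\delta)$ and $\gamma^+(\delta)$ be the lower and upper limits of $v_N(\delta)/N$. Step 1 and Proposition III.3, with $h\to0$, give

$$\gamma^+(\delta)\le\gamma^-(\delta')\qquad\text{for }\delta<\delta'.\tag{5}$$

The functions $v_N$ and $\gamma^-$ are non-decreasing. We exclude $E_p$ and their points of discontinuity, for all $N$ and all tours. This removes countably many levels.

*Step 3: for every remaining $\delta$ there is $\delta'>\delta$ with*

$$v_N(\delta')\le(1+\varepsilon)v_N(\delta)\qquad\text{for all }N.\tag{6}$$

For a single $N$, this holds for all $\delta'$ close to $\delta$ by continuity. Note here that $v_N(\delta)=0$ forces $N=1$ and $p\in A_{z_1}$, in which case $v_1$ vanishes identically. If some $v_N(\delta)$ is infinite, then so are all later ones, and (6) follows.

Otherwise, $g_{\min}\le\gamma^-(\delta)<\infty$ by (3). Choose $\delta<\delta'<\delta''$ with $\gamma^-(\delta'')<(1+\varepsilon)\gamma^-(\delta)$. By (5), $\gamma^+(\delta')<(1+\varepsilon)\gamma^-(\delta)$. So the inequality in (6) holds for all large $N$. Decreasing $\delta'$ preserves this and covers the remaining finitely many $N$.

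Now Proposition III.3(ii) gives $\hat V_{w(N)}(p)\le(1+\varepsilon)^2v_N(\delta)$ for all $N$ if $h$ is small. As $\varepsilon$ is arbitrary, the first claim follows. If $M=2$, every mission is a prefix of $1212\cdots$ or of $2121\cdots$. ∎

### C. Fully-automated choice of the abstraction

Higman's lemma provides no bound on $h$. Nevertheless, completeness for infinitely many missions can be certified by a finite computation. Assume that $\eta$ and a positive lower bound on $\operatorname{dist}(p,D)$ are known. Assume also that abstractions of prescribed precision can be computed, including their targets and the cells containing $p$. For an abstraction $S'$, let $\mathcal L(S')=\{w\mid\hat V_w(p)<\infty\}$.

> **Input:** $\delta>0$ and $p\notin D$. For $k=1,2,\dots$:
>
> 1. Put $\delta_k=(1-2^{-k})\delta$ and choose a positive $h_k<\min\{2^{-k},\ \eta(\delta_k,\delta)/2,\ \operatorname{dist}(p,D)\}$.
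> 2. Compute abstractions $S'_k$ of $S_\delta$ and $S''_k$ of $S_{\delta_k}$, both of precision $h_k$.
> 3. If $\mathcal L(S'_k)=\mathcal L(S''_k)$, return $S'_k$.

*Fig. 1: Procedure to find an abstraction that is complete at $p$.*

**III.8 Theorem.** *The test in line 3 of Fig. 1 is decidable. Any abstraction returned is complete at $p$. The procedure terminates for every $\delta\notin E_p$.*

*Proof.* By Proposition III.2, the set of cells on which $V'_{aw}$ is finite is determined by $a$ and the corresponding set for $w$. Hence $\mathcal L(S')$ is recognized by a computable finite automaton that reads missions backwards. Equivalence of finite automata is decidable.

With $\mathcal L_\delta$ as in (2), Proposition III.3 gives

$$\mathcal L(S'_k)\subseteq\mathcal L_\delta\subseteq\mathcal L(S''_k)\subseteq\mathcal L_{\delta_k}.$$

So equality in line 3 implies completeness. If $\delta\notin E_p$ and $k$ is large, then $\mathcal L_{\delta_k}=\mathcal L_\delta$, and $\mathcal L(S'_k)=\mathcal L_\delta$ by Theorem III.5. ∎

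## IV. Examples

The first example shows that Theorem III.5 needs its exceptional set. The second shows that the restrictions to periodic missions in Theorem III.7 and to fixed obstacles in Theorem III.5 cannot be dropped.

### A. An exceptional level

Fix $\delta_0\in\,]0,1[$, and let $F_\delta=f+\delta B$ with

$$f(x,u)=(\max\{x_1,0\}-\delta_0,\ u),\qquad U=[-2,2].$$

Let $X_0=[-2,1]\times[-3,3]$, $A_1=[-2,1]\times[1,3]$, $A_2=[-2,1]\times[-3,-1]$, $p=(0,0)$ and $g_0=1$.

For $\delta\in[\delta_0,1]$, the disturbance can raise $x_1$ by $\delta-\delta_0$ per step. So $w$ is feasible exactly if $|w|(\delta-\delta_0)\le1$. At $\delta_0$ every mission is thus feasible, each with a positive margin. However, an abstraction of $S_{\delta_0+h}$ of precision $h$ is an abstraction of $S_{\delta_0}$ of precision $2h$. For small $h$ it rejects all missions longer than $1/h$.

### B. Three targets defeat every abstraction

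We say that a target is visited *out of turn* if it is neither the due target nor the one that was due last.

**IV.1 Theorem.** *For every integer $C\ge4$ there are boxes $U,X_0,A_1,A_2,A_3\subseteq\mathbb R^6$, a Lipschitz map $f$ and a state $p\notin D$ such that $F_\delta=f+\delta B$ and $g_0=1$ satisfy (A1)–(A3), and the following holds for every $\delta\in[0,1[$.*

*(a) For every abstraction of $S_\delta$ there are a mission $w$, a level $s>\delta$ and $K\ge1$ with $V^s_w(p)\le K$ and $\hat V_w(p)\ge CK$. This remains true if $U'$ is allowed to be infinite.*

*(b) For every finite $U'\subseteq U$ there are $w$, $s>\delta$ and $K\ge1$ with $V^s_w(p)\le K$ such that every controller for $S_\delta$ with inputs in $U'$ has performance at least $CK$ at $p$.*

*(c) The mission in (b) can be completed safely on $S_s$ without visiting a target out of turn. On $S_\delta$, no controller with inputs in $U'$ can guarantee this.*

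Since $s>\delta$, Proposition III.3 shows that all sufficiently fine abstractions certify a cost of at most $(1+\varepsilon)K$ for the mission in (a). Refinement thus repairs each bad mission, but another one always remains. Part (b) shows that the loss is incurred by the controllers themselves and not only by their certificates.

The plant will have a "lane" for every $s\in[0,1]$, usable up to disturbance level $s$. Each lane visits the targets in its own pattern, and different lanes imitate each other badly. A finite abstraction cannot follow the lanes whose levels lie just above $\delta$.

#### 1) Nested blocks

Put $H=2C+1$. A factor of length less than $2CK$ of a concatenation of words of length $K$ meets at most $H$ of these words.

Let $q_0\ge\max\{1024,10H\}$ be a power of two, and put $q_j=2^jq_0$. Let $\mathbb F_j$ be the field with $q_j$ elements, enumerated in some fixed order. Define

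$$\Lambda_j=\mathbb F_{j+1}^2,\qquad b_j=q_j^3,\qquad \rho_j=(b_1\cdots b_j)^{-1},\qquad\rho_0=1.$$

A *node* of depth $j\ge0$ is a tuple $\sigma\in[0;b_1[\,\times\dots\times[0;b_j[$. Its interval is $I_\sigma=\sum_{i\le j}\sigma_i\rho_i+[0,\rho_j]$, and $\sigma|_i$ denotes its first $i$ entries.

For each node $\sigma$ of depth $j$ and each $\lambda\in\Lambda_j$ we define a *block* $\beta(\sigma,\lambda)$. It is a word of length $K_j$ over $\{0,1,2,3\}$, where $0$ stands for "no target". A bar over a word denotes deletion of its zeros.

For depth $0$, identify $\Lambda_0$ with $[1;m]$, and put $\ell=2H$ and $r_i=\ell^{2m-2i}$. Block number $i$ is

$$\big((12)^{r_i}\,3\big)^{\ell^i},$$

followed by zeros up to length $K_0=3\ell^{2m}$. It contains $\ell^i$ threes and $\ell^{2m-i}$ ones. We call the factors $(12)^{r_i}3$ its *periods*.

For depth $j\ge1$, assign distinct polynomials $\varphi_{i,\lambda}$ over $\mathbb F_j$ of degree at most $5$ to the pairs $(i,\lambda)\in[0;b_j[\,\times\Lambda_j$. This is possible because there are $4q_j^5\le q_j^6$ pairs. For $\sigma$ of depth $j-1$, define the concatenation

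$$\beta(\sigma i,\lambda)=\prod_{k\in\mathbb F_j}\beta\big(\sigma,(k,\varphi_{i,\lambda}(k))\big),\qquad K_j=q_jK_{j-1}.\tag{7}$$

The word $\bar\beta(\sigma,\lambda)$ is always a mission.

Two blocks of depth $j$ are *rivals* if their index pairs $(\sigma,\lambda)$ differ and their nodes agree except possibly in the last entry.

**IV.2 Lemma.** *Let $\beta$ be a block of depth $j$, and let $v$ be a factor of a concatenation of its rivals. If $\bar\beta\sqsubseteq v$, then $|v|\ge CK_j$.*

*Proof.* Put $c_0=2C$ and $c_j=(1-5H/q_j)c_{j-1}$. Since $\sum_{j\ge1}5H/q_j\le1/2$, we have $C\le c_j\le2C$. We prove $|v|\ge c_jK_j$ by induction. We may assume $|v|<2CK_j$, so that $v$ meets at most $H$ rivals.

Let $j=0$, and let $\beta$ be block number $i$. Then $\bar\beta$ splits into at most $H$ factors, each a subsequence of one rival. At most $H-1$ periods are cut. So some factor contains more than $\ell^i/H-1\ge\ell^{i-1}$ whole periods. It has more than $\ell^{i-1}$ threes and more than $\ell^{2m-i-1}$ ones. A block with a smaller number has too few threes, and one with a larger number has too few ones. So this case cannot occur.

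Let $j\ge1$, and write $\beta$ as in (7). Split $v$ into consecutive factors $v_k$ such that $v_k$ contains the $k$th sub-block of $\beta$, with zeros deleted, as a subsequence. Two distinct polynomials of degree at most $5$ agree in at most five points. Hence, for at least $q_j-5H$ values of $k$, the index $(k,\varphi_{i,\lambda}(k))$ occurs in none of the rivals that $v$ meets.

For these $k$, the word $v_k$ is a factor of a concatenation of rivals of the $k$th sub-block. By induction,

$$|v|\ge(q_j-5H)c_{j-1}K_{j-1}=c_jK_j.\qquad∎$$

#### 2) Lanes

A *position* of depth $j$ is a triple $(\sigma,\lambda,t)$ with $t\in[0;K_j[$. It carries the letter of $\beta(\sigma,\lambda)$ at offset $t$. We draw arrows

$$(\sigma,\lambda,t)\to(\sigma,\lambda,t+1)\quad\text{for }t<K_j-1,\qquad(\sigma,\lambda,K_j-1)\to(\sigma,\lambda',0)\quad\text{for all }\lambda'.$$

A path of arrows spells a factor of a concatenation of blocks with one common node.

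By (7), a position of depth $j\ge1$ lies in a sub-block and so determines a position of depth $j-1$, its *parent*. Passing to parents preserves letters and arrows. A position of depth $j-1$ has at most $b_j|\Lambda_j|=4q_j^5$ children.

We assign to each position $\pi$ of depth $j\ge1$ a closed square $Q(\pi)\subseteq\mathbb R^2$ of side $3\rho_{j-1}$ such that

- distinct positions of depth $j$ have squares at distance at least $3\rho_{j-1}$;
- for $j\ge2$, the square $Q(\pi)$ lies in the square of the parent of $\pi$.

The squares of depth $1$ fit into $[0,L]^2$ for some $L\ge1$. For $j\ge2$, the parent's square has room for $(b_{j-1}/2)^2=q_j^6/256\ge4q_j^5$ such squares. So the assignment exists.

Let $U=[0,L]^2\times[0,L]^2\times[0,12]\times[0,1]$. Call $e=(y,y',4a,s)\in U$ an *edge* if for every $j\ge1$ there is an arrow $\pi\to\pi'$ of depth $j$ such that

- $y\in Q(\pi)$ and $y'\in Q(\pi')$;
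- $a$ is the letter of $\pi$;
- $s$ lies in the interval of the node of $\pi$.

The set $\mathcal E$ of edges is compact, being an intersection of finite unions of closed boxes. The position $\pi=\pi_j(e)$ is determined by $y$, and $\pi_j(e)$ is the parent of $\pi_{j+1}(e)$.

**IV.3 Lemma.** *Let $\delta\in[0,1[$, and let $\Gamma\subseteq\mathbb R^2$ be finite. There are $s\in\,]\delta,1]$, $K\ge1$ and edges $(y^*_t,y^*_{t+1},4a^*_t,s)$, $t\in[0;K[$, such that $w=\overline{a^*_0\cdots a^*_{K-1}}$ is a mission with the following property.*

*Suppose that edges $e_t=(y_t,y'_t,4a_t,s_t)$, $t\in[0;T[$, satisfy*

$$|y'_{t-1}-y_t|\le2(s_t-\delta)\quad\text{and}\quad\operatorname{dist}(y_t,\Gamma)\le2(s_t-\delta)\qquad\text{for }t\in[1;T[,\tag{8}$$

*and that $w\sqsubseteq v:=a_0\cdots a_{T-1}$. Then $T\ge CK$. Moreover, $\bar v$ is a mission different from $w$.*

*Proof.* Choose $N\ge1$ with $K_N/K_0>|\Gamma|+1$. Choose a node $\sigma$ of depth $N$ such that $I_\sigma$ contains $\delta$ but does not end at $\delta$. Let $s$ be the right endpoint of $I_\sigma$. There are nodes $\sigma^j$ of each depth $j\ge1$, each extending the previous one, with $\sigma^N=\sigma$ and $s\in I_{\sigma^j}$.

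By König's lemma there are $\lambda_j$ such that $(\sigma^j,\lambda_j,0)$ is the parent of $(\sigma^{j+1},\lambda_{j+1},0)$ for all $j$. The same relation then holds at every offset $t<K_j$. For fixed $t$ and large $j$, the squares $Q(\sigma^j,\lambda_j,t)$ are nested and shrink to a point $y^*_t$. These positions carry a common letter $a^*_t$.

The tuple $(y^*_t,y^*_{t+1},4a^*_t,s)$ satisfies the edge condition at all large depths. Passing to parents shows that it does so at all depths. Put $K=K_N$. Then $w=\bar\beta(\sigma,\lambda_N)$, and $|w|\ge K_N/K_0>|\Gamma|+1$.

Now consider edges as in (8). For an edge $e$, let $j(e)$ be the least $j\le N$ for which the node of $\pi_j(e)$ differs from $\sigma|_j$. Put $j(e)=N+1$ if there is none. If $j=j(e_t)$, then $s_t$ and $\delta$ both lie in the interval of $\sigma|_{j-1}$, so

$$2(s_t-\delta)\le2\rho_{j-1}.$$

For $t\ge1$, the points $y'_{t-1}$ and $y_t$ therefore lie in the same square of depth $j$. Hence $\pi_j(e_{t-1})\to\pi_j(e_t)$. These two positions have the same node, so $j(e_{t-1})=j$. By backward induction, all the edges have the same $j$, and their positions of depth $j$ form a path.

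Suppose that $j=N+1$. The positions of depth $N$ then form a path as well, along which the offset increases by one modulo $K_N$. Since $T\ge|w|$, the points $y_1,\dots,y_{|\Gamma|+1}$ exist and lie in distinct squares of depth $N$. They are at least $3\rho_{N-1}>4\rho_N$ apart, while each is within $2\rho_N$ of $\Gamma$. This is impossible.

Thus $j\le N$, and $v$ is a factor of a concatenation of blocks whose node differs from $\sigma|_j$ exactly in its last entry. The block $\beta(\sigma,\lambda_N)$ consists of $K/K_j$ blocks with node $\sigma|_j$. Applying Lemma IV.2 to each of them gives $T\ge CK$.

Finally, $v$ is a factor of a concatenation of blocks of depth $0$, so $\bar v$ is a mission. At least $T/K_0-2$ of these blocks lie entirely in $v$. Suppose that $\bar v=w$, and cut this word after each letter $3$. A whole block number $i$ contributes exactly $\ell^i$ pieces $(12)^{r_i}3$, and the $r_i$ are distinct. So for each $i$, the word $v$ contains at most as many whole blocks number $i$ as $\beta(\sigma,\lambda_N)$ does. It follows that $T\le K+2K_0\le3K$, which contradicts $T\ge CK$. ∎

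#### 3) Control problem

Write states as $x=(\xi,\zeta,\theta)\in\mathbb R^4\times\mathbb R\times\mathbb R$ and inputs as $u=(y,y',\alpha,s)\in U$. Put $\iota(y)=(y,-y)\in\mathbb R^4$ and $d(u)=\operatorname{dist}(u,\mathcal E)$. Define the Lipschitz map

$$f(x,u)=\Big(\iota(y')+d(u)\mathbf 1,\quad\max\big\{0,\max_i(\xi-\iota(y))_i\big\}-2s+3d(u),\quad\alpha\Big)$$

and the data

$$X_0=[-L-1,L+1]^4\times[-3,0]\times[-1,13],$$

$$A_i=\{x\in X_0\mid|\theta-4i|\le1\},\qquad p=(-L\mathbf 1,-1,0).$$

Assumptions (A1)–(A3) hold, and $p\notin D$. The component $\xi$ remembers where the last edge ended. The constraint $\zeta\le0$ checks that the next edge starts there, up to the margin $2(s-\delta)$.

*Proof of Theorem IV.1.* Let $s,K,w$ be given by Lemma IV.3 for a set $\Gamma$ to be specified below.

*Upper bound.* Apply the edges $(y^*_t,y^*_{t+1},4a^*_t,s)$ as inputs to $S_s$. Then $\xi(t)\in\iota(y_t^*)+sB$ for $t\ge1$. The maximum in $f$ is $0$ at $t=0$ and lies in $[0,s]$ afterwards. Hence $\zeta(t+1)\in[-3s,0]$. Also, $|\theta(t+1)-4a_t^*|\le1$. So the state remains in $X_0$ and visits exactly the targets listed in $w$. This proves $V^s_w(p)\le K$ and the first claim of (c).

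*Trajectories of $S_\delta$.* For each $u\in U$ fix a nearest edge $e(u)$. Consider a trajectory from $p$ under the constant disturbance $(\delta,\delta,\delta,\delta,\delta,0)$ that completes $w$ at time $T$ without leaving $X_0$. Write $e(u(t))=(y_t,y'_t,4a_t,s_t)$.

For $t<T$, the constraint $\zeta(t+1)\le0$ implies $d(u(t))\le2/3$. So $x(t+1)\in A_i$ holds exactly if $a_t=i$, and $w\sqsubseteq a_0\cdots a_{T-1}$.

Each component of $u(t)$ is within $d(u(t))$ of the corresponding component of $e(u(t))$. The same constraint therefore gives $\xi(t)\le\iota(y_t)+(2s_t-\delta)\mathbf 1$. The first component of $f$ gives $\xi(t)\ge\iota(y'_{t-1})+\delta\mathbf 1$ for $t\ge1$. Together,

$$\iota(y'_{t-1})\le\xi(t)-\delta\mathbf 1\le\iota(y_t)+2(s_t-\delta)\mathbf 1\qquad\text{for }t\in[1;T[.\tag{9}$$

Since $\iota(y)=(y,-y)$, this implies the first inequality in (8).

*Parts (b) and (c).* Let $\Gamma$ consist of the $y$-components of the edges $e(u)$, $u\in U'$. For a controller with inputs in $U'$, we have $y_t\in\Gamma$, so (8) holds. Lemma IV.3 gives $T\ge CK$, which proves (b). It also shows that the list of visited targets has no immediate repetitions and differs from $w$. Hence some target is visited out of turn, which proves (c).

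*Part (a).* For each cell $\Omega\subseteq X_0$, let $\xi^\Omega$ be the componentwise supremum of $\xi$ over $\Omega$. Let $\Gamma$ consist of the projections of the points $\xi^\Omega-\delta\mathbf 1$ onto the first two coordinates.

Take an abstract controller of finite performance at a cell containing $p$. Run it on $S_\delta$ as in the proof of Proposition III.3(i), under the constant disturbance above. Let $\Omega(t)\ni x(t)$ be the cells.

For $t<T$, the cell $\Omega(t)$ and all cells in $F'(\Omega(t),u(t))$ are subsets of $X_0$. Hence $F_\delta(\Omega(t),u(t))\subseteq X_0$. The right inequality in (9) thus holds for every point of $\Omega(t)$, and so for $\xi^{\Omega(t)}$. The left one holds for $\xi^{\Omega(t)}$ because $\xi^{\Omega(t)}\ge\xi(t)$. The corresponding point $\gamma\in\Gamma$ therefore satisfies

$$y_t-2(s_t-\delta)\mathbf 1\le y'_{t-1}\le\gamma\le y_t+2(s_t-\delta)\mathbf 1.$$

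So (8) holds, and $T\ge CK$. The performance of the abstract controller is at least $T$. Finiteness of $U'$ was not used. ∎

## V. Conclusions and Outlook

Under (A1)–(A3), for an initial state off the boundaries and for all but countably many disturbance levels, long missions do not require finer abstractions in order to be solved. One abstraction solves all feasible missions within a constant factor of the optimum, and its completeness can be certified. The reason is that deleting a stop never makes a mission harder. Phase-dependent obstacles destroy this monotonicity, and the result fails with it.

Approximate optimality is more delicate. For generic levels it holds uniformly over all missions with two targets, but with three targets it can fail by any prescribed factor on a whole interval of levels.

Several questions remain. Theorem III.5 gives no bound on $h$ or $C$, and it says nothing about $\delta=0$. The plant in Theorem IV.1 is a discrete-time one, and we do not know whether a sampled differential inclusion can behave in the same way. Finally, it would be useful to have checkable conditions on vehicle models under which Theorem III.7 extends to all missions.

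## References

[1] A. Weber and A. Knoll, "Approximately optimal controllers for quantitative two-phase reach-avoid problems on nonlinear systems," arXiv:2006.03862, 2020.

[2] P. Tabuada, *Verification and Control of Hybrid Systems*. Springer, 2009.

[3] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[4] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automat. Control*, vol. 64, 2019. arXiv:1709.07333.

[5] A. Weber and A. Knoll, "On the solution of the travelling salesman problem for nonlinear salesman dynamics using symbolic optimal control," arXiv:2103.00260, 2021.

[6] A. Weber, F. Fiege, and A. Knoll, "Vehicle mission guidance by symbolic optimal control," arXiv:2205.14085, 2022.

[7] Y. Chen, S. Li, and X. Yin, "Control synthesis for multiple reach-avoid tasks via Hamilton-Jacobi reachability analysis," arXiv:2509.10896, 2025.

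[8] D. Hirsch, W. Sharpless, and S. Herbert, "Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability," arXiv:2608.27654, 2026.

[9] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387, 2018.

[10] J. Liu, "Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications," arXiv:1903.06368, 2019.

[11] G. Higman, "Ordering by divisibility in abstract algebras," *Proc. London Math. Soc. (3)*, vol. 2, 1952.

[12] P. A. Abdulla and B. Jonsson, "Verifying programs with unreliable channels," *Inform. and Comput.*, vol. 127, 1996.

[13] E. Kohlberg, "Invariant half-lines of nonexpansive piecewise-linear transformations," *Math. Oper. Res.*, vol. 5, 1980.

[14] J. Feldman, "New K-automorphisms and a problem of Kakutani," *Israel J. Math.*, vol. 24, 1976.

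[15] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. System Sci.*, vol. 49, 1994.
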